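\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cT}{\mathcal T}
\newcommand{\R}{\mathbf R}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\wht}{\widehat}
\newcommand{\wtd}{\widetilde}
\newcommand{\noi}{\noindent}
\begin{document}

\begin{center}
{\bf OPTIMAL REGRET FOR A CLASS OF SEQUENTIAL CONTROL PROBLEMS WITH MANY IRREVERSIBLE PHASES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}
\medskip

A decision maker spends $N$ units of resource on projects that pass through $I$ phases, with no return to an earlier phase. For fixed $I$, Chan, Fuh and Hu studied a regret bound of the form $z(\theta)\log N$. We determine what replaces it when $I$ grows with $N$. The observations come from a smooth exponential family, the phases are spread evenly, and some early jobs identify the parameter $\theta$. We consider parameters at which the optimum is unique, interior and nondegenerate, and can be located from its own observations. Outside a set of such parameters whose measure tends to zero, the least possible regret is asymptotic to
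\[
4c(\theta)\log I\,\log(N/I)\quad\mbox{if } I\le\sqrt N,
\qquad
c(\theta)(\log N)^2\quad\mbox{if } I\ge\sqrt N,
\]
with an explicit $c(\theta)$. The lower bound applies to all strategies. If $I=N^\zeta$ with $0<\zeta\le 1/2$, then $z(\theta)\log N$ can be reduced by the factor $1-\zeta$, and the overshoot guarantee of Chan, Fuh and Hu is incompatible with efficiency. We also find the optimal constant when the phases are vectors ordered by a convex cone.

\section{Introduction}

Chan, Fuh and Hu (2007), hereafter CFH, studied the following scheduling problem. Jobs are arranged in $I$ ordered phases. One job is processed at each of $N$ steps, and a phase that has been left is closed for good. The reward distributions depend on an unknown parameter $\theta$. For fixed $I$, CFH gave a lower bound $z(\theta)\log N$ on the regret of uniformly good strategies, where $z(\theta)$ is the value of a linear program. They also constructed a strategy designed to attain it, under which the expected number of steps taken beyond the optimal phase is at most one.

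In their main example, the phases are $I$ points marked on a continuous time axis, and the mean reward is a smooth function of time. Nothing in that example keeps $I$ small, and two questions arise when it is large. How far does the law $z(\theta)\log N$ extend? Is it still right to guard so strictly against passing the optimal phase?

We answer these questions for smooth exponential families with evenly spread phases, at parameters that satisfy the regularity and identifiability conditions of Section 2.3. The results are as follows.
\begin{itemize}
\item Let $I\to\infty$ at any rate. Outside a parameter set of vanishing measure, the optimal regret is asymptotic to $4c(\theta)\log I\log(N/I)$ for $I\le\sqrt N$, and to $c(\theta)(\log N)^2$ for larger $I$. Here $2c(\theta)$ is the curvature of the reward times the Cram\'er--Rao bound for the optimal phase. For a continuum of phases our strategy attains the bound at every regular parameter.
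\item Let $I=N^\zeta$ with $0<\zeta\le1/2$. In the same sense, the optimal regret is at most $(1-\zeta+o(1))z(\theta)\log N$, while a strategy that keeps the overshoot guarantee of CFH has asymptotically at least $1/(1-\zeta)$ times the optimal regret.
\item The optimal regret is also found when the phase is a vector and precedence is the order of a convex cone. The constant $c(\theta)$ then measures how far from the vertex a confidence ellipsoid must be placed in order to fit inside the cone.
\end{itemize}

The change-of-measure approach to regret is due to Lai and Robbins (1985), and thresholds of the form $\log(N/n)$ are taken from Lai (1987). Irreversible allocation with a fixed number of phases was treated by Hu and Wei (1989), Fuh and Hu (2000), CFH, and Chan, Fuh and Hu (2006). For a continuous action without order constraints, costs of order $\log N$ appear in Lai and Robbins (1979) and Broder and Rusmevichientong (2012). The idea of advancing only as far as a confidence bound goes back at least to Eichhorn and Zacks (1973).

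The closest work is that of Jia, Li and Ravi (2023), on a continuous price that can only be lowered. They proved an $O((\log N)^2)$ upper bound for one-parameter families in which every price identifies the parameter, and a minimax lower bound of this order for one such family. The order $(\log N)^2$ for a continuum is therefore theirs. For richer families they obtained polynomial rates, as did Chen (2021) for Lipschitz unimodal rewards. What we add is the exact constant, a lower bound for every regular model and most of its parameters, the dependence on $I$, and the treatment of nuisance parameters and partial orders.

Section 2 describes the model. Section 3 states the lower bounds, and Section 4 constructs an efficient strategy. Section 5 computes the constant in three examples, including that of CFH. Efficiency is proved in Section 6, and the remaining proofs are in the Appendix.

\section{Preliminaries}

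\subsection{The scheduling problem}

Let $\cT\subset\R^k$ be compact, and let $K\ne\R^k$ be a closed convex cone with nonempty interior. Write $t\preceq t'$ if $t'-t\in K$. When $k=1$ we take $K=[0,\infty)$, which is the order used by CFH. For horizon $N$, the available phases form a set $\cT_N\subset\cT$. A job is a pair $(t,j)$, where $t$ is a phase and $j\in\{1,\ldots,J\}$ is a project.

Given the past, processing job $(t,j)$ produces a random vector $Y$ with density
\[
\exp\{\eta\cdot y-\psi(\eta)\},\qquad \eta=\eta_j(t,\theta),
\]
from a fixed minimal exponential family. The mean reward is a known function $\mu_j(t,\theta)$, and nothing is observed besides $Y$. The mean, covariance and Fisher information of $Y$ are
\[
m_j=\nabla\psi(\eta_j),\qquad V_j=\nabla^2\psi(\eta_j),\qquad
F_j=(\partial_\theta\eta_j)^\top V_j\,\partial_\theta\eta_j .
\]
A strategy selects $(t_n,j_n)$, with $t_n\in\cT_N$, from the first $n-1$ observations, subject to $t_{n-1}\preceq t_n$. It may randomize and it may depend on $N$. All limits are taken as $N\to\infty$, and $L=\log N$ throughout.

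\subsection{The objective function}

Let $\mu^*(\theta)$ be the largest mean reward over all phases in $\cT$ and all projects, and let $\mu_N^*(\theta)$ be the corresponding maximum for $\cT_N$. The loss at step $n$ is $\mu_N^*(\theta)-\mu_{j_n}(t_n,\theta)\ge0$. Denote its expectation by $\ell_n(\theta)$, and put
\[
R_{N,s}(\theta)=\sum_{n\le N^s}\ell_n(\theta)\quad(0<s\le1),\qquad R_N(\theta)=R_{N,1}(\theta).
\]
Thus $R_N$ is the regret of CFH, and $R_{N,s}$ is the part of it incurred by step $N^s$. When $k=1$, let $O_N(\theta)$ be the expected number of steps spent beyond the first available phase that attains $\mu_N^*(\theta)$. The overshoot guarantee (4.6) of CFH reads $O_N(\theta)\le1$.

\subsection{The assumptions}

\begin{itemize}
\item[B1.] The parameter space $\Theta\subset\R^d$ is compact. The functions $\eta_j$ and $\mu_j$ are twice continuously differentiable near $\cT\times\Theta$, and $\eta_j$ takes values in the interior of the natural parameter space.
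\item[B2.] There are numbers $h=h_N\to0$ and a constant $C_0$ such that, for each $N$, either $h=0$ and $\cT_N=\cT$, or $h>0$, the points of $\cT_N$ are at least $h$ apart, and every point of $\cT$ is within $C_0h$ of $\cT_N$.
\item[B3.] There are \emph{opening jobs} $(t^1,j^1),\ldots,(t^q,j^q)$, available for every $N$ and with $t^1\preceq\cdots\preceq t^q$, whose distributions together determine $\theta\in\Theta$.
\item[B4.] The set $U\subset\Theta$ is nonempty and open in $\R^d$. For $\theta\in U$, the maximum $\mu^*(\theta)$ is attained by exactly one job $(t^*(\theta),j^*(\theta))$. The phase $t^*(\theta)$ is interior to both $\cT$ and $t^q+K$, and $H(\theta)=-\nabla_t^2\mu_{j^*}(t^*,\theta)$ is positive definite.
\end{itemize}
By compactness and the implicit function theorem, $j^*$ is locally constant and $t^*$ is continuously differentiable on $U$. Put $G(\theta)=\partial_\theta t^*(\theta)$ and $F(\theta)=F_{j^*}(t^*,\theta)$.
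\begin{itemize}
\item[B5.] On $U$, the matrix $G$ has rank $k$, the rank of $F$ is locally constant, and $\ker F\subset\ker G$.
\end{itemize}

We call the points of $U$ \emph{regular}. If all opening jobs lie in the first phase, then B3 is the first half of assumption A2 of CFH. The last part of B5 is an infinitesimal analogue of the second half: a change of $\theta$ that moves the optimal phase must be visible from the optimal job. The matrix $F$ may be singular. If $h>0$, the number $I$ of available phases is of exact order $h^{-k}$.

Let $d_\theta(t,j)^2=|t-t^*(\theta)|^2+{\bf 1}_{\{j\ne j^*(\theta)\}}$. On each compact subset of $U$, Taylor's formula and compactness give constants $\kappa,C>0$ such that
\begin{equation}\label{growth}
\kappa\, d_\theta(t,j)^2\le\mu^*(\theta)-\mu_j(t,\theta)\le C\,d_\theta(t,j)^2,
\qquad 0\le\mu^*(\theta)-\mu_N^*(\theta)\le Ch^2 .
\end{equation}
In particular, for large $N$, every best available job has project $j^*$ and a phase within $O(h)$ of $t^*$.

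\subsection{Safe lags}

Let $F^+$ be the Moore--Penrose inverse of $F$, and define on $U$
\[
\Sigma=GF^+G^\top,\qquad W=GF^+(\partial_\theta\eta)^\top .
\]
Here and in (\ref{W}), $\eta$, $m$, $V$ and their partial derivatives are evaluated at the optimal job. By B5, both matrices are continuous, $\Sigma$ is positive definite, and
\begin{equation}\label{W}
W\,\partial_\theta m=GF^+F=G,\qquad WVW^\top=\Sigma .
\end{equation}
The matrix $\Sigma$ is the Cram\'er--Rao bound for estimating $t^*$ from the optimal job.

Let $K^*=\{a:a\cdot z\ge0\mbox{ for all }z\in K\}$ and $\sigma_a=(a^\top\Sigma a)^{1/2}$. Call $u\in\R^k$ a \emph{safe lag} if $a\cdot u\ge\sigma_a$ for every $a\in K^*$. Since $K^{**}=K$, this is equivalent to
\begin{equation}\label{safe}
u+z\in K\quad\mbox{whenever}\quad z^\top\Sigma^{-1}z\le1 .
\end{equation}
A decision maker who stays a safe lag behind the center of the ellipsoid can thus still reach all of it. Define
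\begin{equation}\label{c}
c(\theta)=\min\{\tfrac12u^\top H(\theta)u:\ u\mbox{ is a safe lag}\}.
\end{equation}
For $k=1$ this is $c=H\Sigma/2$.

The safe lags form a nonempty closed convex set that omits $0$. Hence $0<c(\theta)<\infty$, and the minimizer $u(\theta)$ is unique. If $\Sigma'\le(1+\varepsilon)^2\Sigma$, then $1+\varepsilon$ times a safe lag for $\Sigma$ is safe for $\Sigma'$. It follows that $c$ is continuous, and then by uniqueness so is $u$.

\section{A lower bound for the regret}

Put
\begin{equation}\label{b}
D_{N,s}=\min\{sL,\ 2\log(1/h)\},\qquad b_{N,s}=D_{N,s}(2L-D_{N,s}),
\end{equation}
with $\log(1/0)=\infty$, and omit $s$ when it equals $1$. Note that $D_{N,s}\to\infty$. For $k=1$,
\[
b_N\sim4\log I\,\log(N/I)\quad\mbox{if }I\le\sqrt N,\qquad
b_N\sim(\log N)^2\quad\mbox{if }I\ge\sqrt N .
\]
Let $\Leb$ denote Lebesgue measure, and let $\gamma_N\ge1$ be any sequence with $\log\gamma_N=o(L)$.

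\begin{theorem}
Assume {\rm B1--B5}. For every sequence of strategies and every $\varepsilon>0$, the following hold.

\smallskip\noi{\rm (a)} $\Leb\{\theta\in U:R_N(\theta)\le(1-\varepsilon)c(\theta)b_N\}\to0$.

\smallskip\noi{\rm (b)} For $0<s\le1$,
\[
\Leb\{\theta\in U:R_N(\theta)\le\gamma_N,\ R_{N,s}(\theta)\le(1-\varepsilon)c(\theta)b_{N,s}\}\to0 .
\]
If $R_N\le\gamma_N$ throughout a fixed neighborhood of $\theta\in U$ for all large $N$, then
\[
\liminf R_{N,s}(\theta)/b_{N,s}\ge c(\theta).
\]

\noi{\rm (c)} If $k=1$, then
\[
\Leb\{\theta\in U:O_N(\theta)\le\gamma_N,\ R_N(\theta)\le(1-\varepsilon)\,2c(\theta)LD_N\}\to0 .
\]
\end{theorem}

Part (a) does not require the strategy to be uniformly good. An exceptional set is then unavoidable, since a strategy may simply guess $\theta$. Bounds of this form are familiar from Le Cam (1953) and Rissanen (1986).

Part (b) puts a price on uncertainty about the horizon. Suppose that the phases form a continuum, and that a strategy must keep its regret below $\gamma_N$ until step $N=M^r$, where $r\ge1$. If it is stopped at step $M$, then at most regular parameters its regret is already at least $(2r-1-o(1))c(\theta)(\log M)^2$.

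Part (c) concerns the overshoot guarantee. If $I=N^\zeta$ with $0<\zeta\le1/2$, then $2LD_N/b_N\to1/(1-\zeta)$.

To compare with the lower bound of CFH, let $k=1$ and $h>0$. Write $t_N^*(\lambda)$ for the first optimal available phase under $\lambda$, and $I_{tj}$ for the Kullback--Leibler number of job $(t,j)$. Their program (3.2)--(3.3) minimizes $\sum[\mu_N^*(\theta)-\mu_j(t,\theta)]z_{tj}$ over $z_{tj}\ge0$, under constraints that include
\begin{equation}\label{lp}
\sum_{t\le t_N^*(\lambda)}\sum_jI_{tj}(\theta,\lambda)z_{tj}\ge1
\quad\mbox{whenever }t_N^*(\lambda)<t_N^*(\theta).
\end{equation}
Let $z_N(\theta)$ be its value for the phases $\cT_N$, or $\infty$ if it is infeasible.

\begin{proposition}
Assume {\rm B1--B5}, $k=1$ and $h>0$. Then $\liminf z_N(\theta)/\log I\ge4c(\theta)$ for every $\theta\in U$.
\end{proposition}

Two lemmas lead to Theorem 1. The first bounds the loss at a single step, provided the strategy performs well at nearby parameters. The second shows that such parameters exist at most scales. It is the computation behind the Marcinkiewicz integral; see Stein (1970, Chapter I). Proofs for this section are in the Appendix.

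\begin{lemma}
Assume {\rm B1--B5}. Fix $\theta\in U$, $0<s\le1$ and $0<v<1$. Put $D=D_{N,s}$, $\rho=D/L$ and
\begin{equation}\label{nx}
n=\lceil Le^{vD}\rceil,\qquad x=\sqrt{2(1-v\rho)}\;e^{-vD/2}.
\end{equation}
Suppose that, along some sequence of horizons, $R_{N,s}(\theta)=O(LD)$ and for every $w\in\R^d$ there are parameters $\lambda_N=\theta+xw+o(x)$ with $R_N(\lambda_N)\le\gamma_N$. Then, along that sequence,
\[
\liminf\ell_n(\theta)/x^2\ge c(\theta).
\]
If $k=1$, the statement also holds with $\rho=0$ and with $O_N(\lambda_N)$ in place of $R_N(\lambda_N)$.
\end{lemma}

\begin{lemma}
For $w\in\R^d$ and $\delta>0$ there is a finite $C$ such that, for every nonempty Borel set $A\subset\Theta$,
\[
\int_0^2\Leb\{\theta\in A:\dist(\theta+xw,A)>\delta x\}\,\frac{dx}x\le C .
\]
\end{lemma}

\section{Construction of asymptotically efficient strategies}

\subsection{Outline of the construction}

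Passing the optimal phase by a distance $x$ costs about $Nx^2$. This error should therefore be allowed a probability near $1/(Nx^2)$, rather than $1/N$. After $n$ steps, the strategy accordingly trails its estimate of $t^*$ by about $u(\theta)\{2\log(N/n)/n\}^{1/2}$. The loss at step $n$ is then about $2c(\theta)\log(N/n)/n$. Summing until the lag reaches the mesh $h$ gives $c(\theta)b_N$.

There is one complication. Since $F$ may be singular, part of $\theta$ may never be known as accurately as $t^*$ has to be. A linear expansion around the initial estimate would then leave a bias larger than the lag. We therefore refit the parameter to each batch before making a one-step correction.

\subsection{The strategy}

Fix $0<\delta<1$ and write $D=D_N$. Let $\omega(y)$ be the largest distance between two points of $\Theta$ whose means $m$ differ by at most $y$ at every opening job. By B3 and compactness, $\omega(y)\to0$ as $y\to0$. Define
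\[
\varepsilon_N=\max\{\omega(D^{-1/5}),D^{-1}\},\qquad x_i=\varepsilon_N^{1/2}e^{-i\delta/2}\quad(i\ge0).
\]
Let $i^*$ be the last $i$ with $x_i\ge\delta^{-2}e^{-D/2}$. Put $n_0=0$ and, for $1\le i\le i^*$,
\[
\Lambda_i=\log(Nx_i^2)+\delta L,\qquad n_i=\lceil2\Lambda_i/x_i^2\rceil,\qquad\Delta_i=n_i-n_{i-1}.
\]
For large $N$ we have $i^*\ge1$ and all $\Delta_i>0$; for other $N$ the strategy is arbitrary. To \emph{round} a point means to replace it by a nearest point of $\cT_N$. All ties are broken measurably. The strategy $\phi(\delta)$ has three stages and is cut off after $N$ steps.

\medskip\noi
1. {\it Estimation}. Process each opening job $\lceil LD^{1/2}\rceil$ times, in order. Let $\wht\theta\in\Theta$ minimize the largest distance between a sample mean and the corresponding model mean. Let $S$ be the closed ball with center $\wht\theta$ and radius $\varepsilon_N$. If $S\not\subset U$, keep the current job to the end. Otherwise let $\wht u,\wht W,\wht H$ be the values of $u,W,H$ at $\wht\theta$, and let $p_0$ be the rounding of $t^*(\wht\theta)-(1+3\delta)x_0\wht u$. If $t^q\not\preceq p_0$, keep the current job to the end. Otherwise move to the phase $\tau_0=p_0$ and use only project $j^*(\wht\theta)$ from now on. We drop the project index.

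\medskip\noi
2. {\it Approach}. Given a batch with sample mean $\bar Y$, taken at phase $t$, let $\lambda\in S$ minimize $|\bar Y-m(t,\lambda)|$, and define the \emph{batch estimate}
\begin{equation}\label{batch}
\wtd t=t^*(\lambda)+\wht W\{\bar Y-m(t,\lambda)\}.
\end{equation}
In round $i=1,\ldots,i^*$, do the following.

(a) Take $\Delta_i$ observations at $\tau_{i-1}$ and compute their batch estimate $\wtd t_i$.

(b) Put $\bar t_i=n_i^{-1}\sum_{r=1}^i\Delta_r\wtd t_r$, and let $p_i$ be the rounding of $\bar t_i-(1+3\delta)x_i\wht u$.

(c) If $\tau_{i-1}\preceq p_i$ and $|p_i-\tau_{i-1}|\le x_i/\sqrt{x_0}$, set $\tau_i=p_i$. Otherwise set $\tau_i=\tau_{i-1}$.

\medskip\noi
3. {\it Termination}. If $h\le N^{-1/2}$, remain at $\tau_{i^*}$. Otherwise take $\lceil LD^{1/2}/h^2\rceil$ observations there and compute their batch estimate $\wtd t$. Let $p\in\cT_N$ minimize $(p-\wtd t)^\top\wht H(p-\wtd t)$. Move to $p$ if $\tau_{i^*}\preceq p$ and $|p-\tau_{i^*}|\le x_{i^*}/\sqrt{x_0}$. Make no further move.

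\medskip
We must set aside parameters at which the two best available jobs are nearly tied. If $h>N^{-1/2}$, let $B_N(\delta)$ be the set of $\theta\in U$ at which two different available jobs have mean reward above $\mu_N^*(\theta)-\delta h^2$. If $h\le N^{-1/2}$, let $B_N(\delta)$ be empty.

\begin{theorem}
Assume {\rm B1--B5}. There are numbers $\delta_N\to0$ such that $\Leb(B_N(\delta_N))\to0$ and the strategies $\phi^*=\phi(\delta_N)$ satisfy
\begin{equation}\label{upper}
\limsup\ \sup_{\theta\in U_0\setminus B_N(\delta_N)}\frac{R_{N,s}(\theta)}{c(\theta)b_{N,s}}\le1
\end{equation}
for every compact $U_0\subset U$ and every $0<s\le1$. Consequently $R_{N,s}/b_{N,s}\to c$ in measure on $U$. If $h\le N^{-1/2}$ for all large $N$, this convergence holds at every point of $U$.
\end{theorem}

\noi{\bf Remark 1.} Let $k=1$ and $I=N^{\zeta+o(1)}$, with $0<\zeta\le1/2$. By Theorem 2 and Proposition 1, $\phi^*$ has regret at most $(1-\zeta+o(1))z_N(\theta)\log N$ outside a subset of $U$ of vanishing measure. So the lower bound of CFH, which is stated for fixed $I$, does not extend to polynomially many phases. By Theorem 1(c), no strategy with $O_N\le1$ on $U$ can match $\phi^*$.

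\smallskip\noi{\bf Remark 2.} If $h\le N^{-1/2}$ and $U_0$ is a closed ball of positive radius in $U$, then Theorem 1(a) and (\ref{upper}) show that the minimax regret over $U_0$ is asymptotic to $(\log N)^2\max_{U_0}c$.

\smallskip\noi{\bf Remark 3.} The strategy changes job $O(D_N/\delta_N)$ times. The proof chooses $\delta_N\ge L^{-1/2}$, so a constant switching cost adds only $o(b_N)$.

\smallskip\noi{\bf Remark 4.} Our model is narrower than that of CFH in that it does not cover general Markovian rewards. We also make no claim outside $U$, for example when two projects tie or the optimum lies on the boundary of $\cT$.

\section{Examples}

In each example, $\cT_N$ is any sequence that satisfies B2 and contains the phases of the opening jobs.

\medskip\noi{\bf Example 1: Research and development projects.} In Example 3 of CFH, the parameter $\theta=(\alpha_1,\ldots,\alpha_J,\beta)$ ranges over a box with positive coordinates. The reward $X$ of project $j$ at time $t$ is normal, with mean and standard deviation
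\[
\mu_j(t,\theta)=\frac{\alpha_jt^2}{e^{t\beta}-1},\qquad\sigma(t,\theta)=\frac1{e^{t\beta}-1}.
\]
Take $Y=(X,X^2)$ and a compact interval $\cT\subset(0,\infty)$. The $J$ jobs at its left endpoint serve as opening jobs. The best time is $t^*=y/\beta$, where $y\approx1.5936$ is the positive root of $y=2(1-e^{-y})$. Let $U$ consist of the interior points of $\Theta$ at which the largest coefficient $\alpha=\max_j\alpha_j$ is unique and $y/\beta$ is interior to $\cT$.

From $e^y-1=y/(2-y)$ we find
\[
\mu^*=\alpha y(2-y)/\beta^2,\qquad H=2(y-1)\beta^2\mu^*/y^2 .
\]
The optimal job informs about $\alpha$ and $\beta$ only, so $F$ has rank two and B5 holds. The parameter $\beta$ is a function of $\sigma$. The Cram\'er--Rao bound for $\log\sigma$ is $1/2$, and $\partial_\beta\log\sigma=-2/\beta$ at $t^*$. The bound for $\beta$ is therefore $\beta^2/8$, which gives $\Sigma=y^2/(8\beta^2)$ and
\[
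c(\theta)=\frac{y-1}8\,\mu^*(\theta)\approx0.0742\,\mu^*(\theta).
\]
With a continuum of phases, the optimal regret thus equals the reward of about $0.0742(\log N)^2$ optimally spent units, whatever the regular parameter and the number of projects.

\medskip\noi{\bf Example 2: Escalation to a target.} Let $Y$ be normal with mean $\beta(t-\alpha)$ and known variance $\sigma^2$, and let the reward be $-Y^2$. The parameter $(\alpha,\beta)$ lies in a rectangle with $\beta>0$, and $\cT$ is an interval. Take two opening phases $t^1<t^2$. Let $U$ consist of the interior parameters for which $\alpha$ exceeds $t^2$ and is interior to $\cT$.

Here $t^*=\alpha$, $H=2\beta^2$ and $F=\mathrm{diag}(\beta^2/\sigma^2,0)$. The optimal job says nothing about the slope, but B5 holds, and $c=\sigma^2$. Without an order constraint, the adaptive designs of Lai and Robbins (1979) achieve $\sum_{n\le N}\beta^2(t_n-\alpha)^2\sim\sigma^2\log N$ almost surely. With a continuum of levels that can only be raised, the optimal regret is asymptotic to $\sigma^2(\log N)^2$.

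\medskip\noi{\bf Example 3: Two components with separate phases.} Let $\cT_N=\cT=\Theta=[0,1]^2$, $U=(0,1)^2$ and $K=[0,\infty)^2$, with one opening job at the origin. Let $H$ have diagonal entries $1$ and off-diagonal entries $r\in(-1,1)$. Suppose that $Y\sim N(\theta,H^{-1})$ and that the reward is $-\frac12(t-Y)^\top H(t-Y)$.

Then $t^*=\theta$ and $\Sigma=H^{-1}$. A lag is safe exactly when both coordinates are at least $(1-r^2)^{-1/2}$. By symmetry and convexity, $c=1/(1-r)$. Without the order constraint, one could use the $H$-projection of the running mean onto the square, with regret at most $\log N+O(1)$ for every $r$. With the constraint, the optimal regret is asymptotic to $(\log N)^2/(1-r)$. This constant is unbounded as the two components become close substitutes.

\section{Proof of asymptotic efficiency}

We use two more lemmas, proved in the Appendix. The point of the first is that its error term does not involve $|\lambda-\theta|$.

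\begin{lemma}
Let $\theta_0\in U$ and $m=m_{j^*(\theta_0)}$, and put $e=m(t,\lambda)-m(t,\theta)$. As $\theta,\lambda\to\theta_0$ and $t\to t^*(\theta_0)$,
\[
t^*(\lambda)-t^*(\theta)=W(\theta_0)e+o\big(|e|+|t-t^*(\theta)|\big).
\]
\end{lemma}

\begin{lemma}
If $\delta_N\to0$, then $\Leb(B_N(\delta_N))\to0$.
\end{lemma}

Fix a compact $U_0\subset U$. By (\ref{growth}) there is $C_1\ge C_0$ such that, on $U_0$ and for large $N$, every best available job has project $j^*$ and a phase within $C_1h$ of $t^*$. Call $\delta\in(0,1)$ \emph{admissible} for $U_0$ if, throughout $U_0$,
\begin{equation}\label{adm}
|z|\le C_1\delta\quad\mbox{implies}\quad z^\top\Sigma^{-1}z\le1/64\ \mbox{ and }\ z^\top Hz\le2c .
\end{equation}
All small $\delta$ are admissible. We shall prove that for admissible $\delta$ the strategy $\phi(\delta)$ satisfies
\begin{equation}\label{fixed}
\limsup\ \sup_{\theta\in U_0\setminus B_N(\delta)}\ \sup_{\delta\le s\le1}
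\frac{R_{N,s}(\theta)}{c(\theta)b_{N,s}}\le e^{11\delta}.
\end{equation}

By compactness and the continuity of $c$, it suffices to consider a sequence of horizons with $s=s_N\in[\delta,1]$ and $\theta=\theta_N\in U_0\setminus B_N(\delta)$, where $\theta_N\to\theta_0$. In Sections 6.1--6.3, $t^*$ and all probabilities refer to $\theta_N$, while $H,\Sigma,W,u,c$ are evaluated at $\theta_0$. Put $D=D_N$ and $\|z\|=(z^\top\Sigma^{-1}z)^{1/2}$. The symbols $O$ and $o$ are uniform over the rounds, but may depend on $\delta$. Events are defined for the strategy run without its cutoff.

\subsection{Error probabilities}

The definitions give $D^{-1/2}\le x_0\to0$, $i^*\le D/\delta$ and, for $1\le i\le i^*$,
\begin{equation}\label{sizes}
h\le\delta^2x_i,\qquad Nx_i^2\ge1,\qquad\delta L\le\Lambda_i\le(1+\delta)L-i\delta .
\end{equation}
For $i\ge2$ we have $\Lambda_{i-1}-\Lambda_i=\delta$, so $n_i/n_{i-1}\to e^\delta$ and
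\begin{equation}\label{Delta}
\Delta_ix_{i-1}^2=(2+o(1))(e^\delta-1)\Lambda_i .
\end{equation}
Thus $n_i$ and $\Delta_i$ are of exact order $L/x_i^2$ for all $i\ge1$.

Uniformly over jobs and parameters, as $z\to0$,
\begin{equation}\label{mgf}
\log E\exp\{z\cdot(Y-m_j)\}=\tfrac12z^\top V_jz+O(|z|^3).
\end{equation}
Apply Chernoff's bound to each coordinate. This gives a constant $C_2$ such that a batch of size $n$ from one job, with $n/L\to\infty$, satisfies
\begin{equation}\label{rough}
|\bar Y-m_j|\le C_2(L/n)^{1/2}
\end{equation}
with conditional probability $1-O(N^{-2})$, given the past.

Let $\Omega_0$ be the event that (\ref{rough}) holds for all opening batches. On $\Omega_0$, the opening means under $\wht\theta$ and $\theta$ differ by at most $2C_2D^{-1/4}\le D^{-1/5}$. Hence, for large $N$, we have $\theta\in S\subset U$, the chosen project is $j^*(\theta_0)$, and $\wht u,\wht W,\wht H$ are within $o(1)$ of $u,W,H$. By B4, the move to $p_0$ is made. The later moves have total length $O(\sqrt{x_0})$, whatever is observed. So on $\Omega_0$ all phases used after the estimation stage are within $o(1)$ of $t^*(\theta_0)$.

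Consider a batch at such a phase $t$, and let $\xi=\bar Y-m(t,\theta)$. Since $\theta\in S$, the vector $e=m(t,\lambda)-m(t,\theta)$ satisfies $|\xi-e|\le|\xi|$, and hence $|e|\le2|\xi|$. By (\ref{batch}) and Lemma 3,
\begin{equation}\label{lin}
\wtd t-t^*=t^*(\lambda)-t^*+\wht W(\xi-e)=W\xi+o(|\xi|+|t-t^*|).
\end{equation}

Let $\xi_i$ be the value of $\xi$ in round $i$, and put $\bar\xi_i=n_i^{-1}\sum_{r\le i}\Delta_r\xi_r$. Then $n_i\bar\xi_i$ is a sum of $n_i$ martingale differences. Fix $y>0$ and a vector $a$ with $\sigma_a=1$. Use (\ref{mgf}) with $z=yx_iW^\top a$, together with (\ref{W}). Chernoff's bound gives
\[
P\{\Omega_0,\ a\cdot W\bar\xi_i>yx_i\}\le\exp\{-(1-o(1))n_iy^2x_i^2/2\}.
\]
There is a finite set of such vectors $a$ for which $\|z\|\le(1+\delta)\max_aa\cdot z$ for all $z$. Therefore
\begin{equation}\label{sharp}
P\{\Omega_0,\ \|W\bar\xi_i\|>(1+\delta)yx_i\}\le\exp\{-y^2\Lambda_i+o(L)\}.
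\end{equation}
Let $\Omega_i$ be the event that (\ref{rough}) holds in round $i$ and $\|W\bar\xi_i\|\le(1+\delta)x_i$. Taking $y=1$, we obtain for large $N$
\begin{equation}\label{fail}
P(\Omega_0\setminus\Omega_i)\le N^{-\delta/2}/(Nx_i^2).
\end{equation}

\subsection{The phases visited}

Put $C_3=4\|u\|+3$. We claim that, for large $N$ and $0\le i\le i^*$, the following hold on $\Omega_0\cap\cdots\cap\Omega_i$:
\begin{gather}
\|p_i-t^*\|\le C_3x_i,\qquad p_i\preceq t\ \mbox{ whenever }\|t-t^*\|\le\delta x_i,\label{p}\\
\|\tau_i-t^*\|\le C_3^2x_i/\delta.\label{tau}
\end{gather}
We use induction on $i$. Let $i\ge1$ and suppose that the claim holds for all smaller indices. Then $|\xi_r|+|\tau_{r-1}-t^*|=O(x_r)$ for $r\le i$. Moreover,
\[
n_i^{-1}\sum_{r\le i}\Delta_rx_r=O\Big(x_i^2\sum_{r\le i}x_r^{-1}\Big)=O(x_i).
\]
Averaging (\ref{lin}) therefore gives $\bar t_i-t^*=W\bar\xi_i+o(x_i)$. This also holds for $i=0$, with $\bar t_0=t^*(\wht\theta)$ and $\bar\xi_0=0$, because $\varepsilon_N=o(x_0)$. In either case,
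\begin{equation}\label{lag}
t^*-p_i=(1+3\delta)x_iu-W\bar\xi_i+z_i+o(x_i),
\end{equation}
where $z_i$ is a rounding error of length at most $C_0h$. By (\ref{adm}) and (\ref{sizes}),
\begin{equation}\label{round}
\|z_i\|\le\delta x_i/8,\qquad\tfrac12z_i^\top Hz_i\le c\,\delta^2x_i^2 .
\end{equation}
Thus $\|t^*-p_i-(1+3\delta)x_iu\|\le(1+2\delta)x_i$, and (\ref{p}) follows from (\ref{safe}).

For $i=0$, this also proves (\ref{tau}). For $i\ge1$, we have $\tau_{i-1}=p_r$ for some $r<i$. If $C_3x_i>\delta x_r$, then both $p_r$ and $p_i$ satisfy the bound in (\ref{tau}). If $C_3x_i\le\delta x_r$, then $p_r\preceq p_i$ by (\ref{p}). Also $|p_i-p_r|=O(x_i)$ by the induction hypothesis, so the move to $p_i$ is made and (\ref{tau}) again holds. The constants do not change with $i$, and the claim is proved.

\subsection{The regret}

Let $\Omega$ be the event that $\Omega_0,\ldots,\Omega_{i^*}$ all occur and that (\ref{rough}) holds for the terminal batch, if there is one.

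\medskip\noi{\it Loss outside $\Omega$.} Failure of $\Omega_0$, or of (\ref{rough}) in the terminal batch, contributes $O(N^{-1})$ to the regret. Suppose that the first failure is that of $\Omega_i$, where $i\ge1$. By (\ref{tau}) and (\ref{growth}), the loss before round $i$ is $O(LD)$. By (\ref{tau}) and the limits on the moves, every phase used from round $i$ onward is within $O(x_i/\sqrt{x_0})$ of $t^*$. The remaining loss is thus $O(Nx_i^2/x_0)$. By (\ref{fail}) and (\ref{sizes}), these events together contribute
\[
O\big(i^*N^{-\delta/2}(LD+x_0^{-1})\big)=o(1).
\]

\noi{\it Estimation and termination on $\Omega$.} Since $s\ge\delta$, we have $b_{N,s}\ge LD_{N,s}\ge\delta LD$. The estimation stage costs $O(LD^{1/2})=o(b_{N,s})$. The choice of $i^*$ gives $x_{i^*}=O(\max\{h,N^{-1/2}\})$. If $h\le N^{-1/2}$, then (\ref{tau}) shows that termination costs $O(1)$.

Suppose that $h>N^{-1/2}$. The terminal batch is taken within $O(h)$ of $t^*$, so it costs $O(LD^{1/2})$. By (\ref{rough}) and (\ref{lin}), its estimate satisfies $\wtd t=t^*+o(h)$. Both $p$ and the best available phase lie within $O(h)$ of $t^*$. In that range,
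\[
\mu^*(\theta)-\mu_{j^*}(t,\theta)=\tfrac12(t-\wtd t)^\top\wht H(t-\wtd t)+o(h^2).
\]
So the mean reward at $p$ is $\mu_N^*(\theta)-o(h^2)$. Since $\theta\notin B_N(\delta)$, the job $(p,j^*)$ is the best available one. Hence $|p-t^*|\le C_1h$, and $\|p-t^*\|\le\delta x_{i^*}$ by (\ref{adm}). Since $\tau_{i^*}=p_r$ for some $r\le i^*$, (\ref{p}) gives $\tau_{i^*}\preceq p$. The length of this move is $O(x_{i^*})$, so it is made, and no loss follows it.

\medskip\noi{\it The approach stage on $\Omega$.} Suppose that round $i\ge2$ begins by step $N^s$. Then $x_{i-1}^{-2}\le n_{i-1}\le N^s$, and so $e^{i\delta}=e^\delta x_0^2x_{i-1}^{-2}\le N^s$. As $i\delta\le D$ too, only rounds with $i\delta\le D_{N,s}$ count toward $R_{N,s}$. By (\ref{tau}), each costs $O(L)$. Their total loss on $\Omega$ is therefore $O(b_{N,s})$, and we may ignore any part of $\Omega$ whose probability tends to zero.

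For each $y>0$, the bounds (\ref{sharp}) sum over $i$ to $o(1)$, because $\Lambda_i\ge\delta L$. We may thus assume that $\max_i\|W\bar\xi_i\|/x_i=o(1)$. By (\ref{lag}) and (\ref{round}),
\[
\|p_i-p_{i-1}-(1+3\delta)(x_{i-1}-x_i)u\|\le(\delta/4+o(1))x_i .
\]
Since $x_{i-1}-x_i\ge\delta x_i/2$, (\ref{safe}) gives $p_{i-1}\preceq p_i$. These moves have length $O(x_i)$, so all of them are made. Apply the triangle inequality for the norm $(z^\top Hz/2)^{1/2}$ to (\ref{lag}), and use Taylor's formula. Each step of round $i$ then loses at most $(1+4\delta)^2(c+o(1))x_{i-1}^2$. By (\ref{Delta}) and (\ref{sizes}),
\begin{align*}
\sum_{i\delta\le D_{N,s}}\Delta_ix_{i-1}^2
&\le O(L)+(1+o(1))\frac{e^\delta-1}\delta\int_0^{D_{N,s}}2\{(1+\delta)L-y\}\,dy\\
&\le(1+o(1))\,e^\delta(1+2\delta)\,b_{N,s}.
\end{align*}
As $e^\delta(1+2\delta)(1+4\delta)^2\le e^{11\delta}$, this proves (\ref{fixed}).

\medskip\noi{\bf Proof of Theorem 2.} Take increasing compact sets $U_r\subset U$ whose interiors cover $U$, and numbers $\delta^{(r)}\downarrow0$ with $\delta^{(r)}$ admissible for $U_r$. Choose increasing integers $N_r\ge\exp\{(\delta^{(r)})^{-2}\}$ such that, for $N\ge N_r$, the double supremum in (\ref{fixed}) for $U_r$ and $\delta^{(r)}$ is at most $\exp(12\delta^{(r)})$. Put $\delta_N=\delta^{(r)}$ for $N_r\le N<N_{r+1}$. Then (\ref{upper}) holds, and Lemma 4 applies. The two convergence statements follow from Theorem 1(b) with $\gamma_N=1+L^3$. $\Box$

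\section{Appendix}

\subsection{Proof of Lemma 1}

All matrices, and $t^*$, are evaluated at $\theta$ unless stated otherwise. Put $\Lambda=L(1-v\rho)$, so that $(1-v)L\le\Lambda\le L$. From (\ref{nx}), $D\to\infty$ and $h\le e^{-D/2}$, we have
\begin{equation}\label{orders}
x\to0,\quad h=o(x),\quad LD=o(n),\quad n=o(N^s),\quad nx^2/2\sim\Lambda .
\end{equation}
Fix a unit vector $a\in K^*$ and $0<\varepsilon<1/2$. The vector $w_a=F^+G^\top a/\sigma_a$ satisfies $a\cdot Gw_a=\sigma_a$ and $w_a^\top Fw_a=1$. Let $w=-(1-\varepsilon)w_a$, and let $\lambda=\lambda_N$ be as in the hypothesis. Then
\[
a\cdot t^*(\lambda)=a\cdot t^*-(1-\varepsilon)\sigma_ax+o(x).
\]
Put $Z=(t^*-t_n)/x$ and $\mathcal E=\{a\cdot Z\le(1-2\varepsilon)\sigma_a\}$. This event is determined before the $n$th observation. We shall show that $P_\theta(\mathcal E)\to0$.

The order constraint makes $a\cdot t_r$ nondecreasing in $r$. Hence, on $\mathcal E$ and for large $N$,
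\[
a\cdot\{t_r-t^*(\lambda)\}\ge\varepsilon\sigma_ax/2\qquad(n\le r\le N).
\]
By (\ref{growth}) and $h=o(x)$, each of these steps loses at least a fixed multiple of $x^2$ under $\lambda$. There are at least $N/2$ of them, and $Nx^2=2(1-v\rho)e^\Lambda$ when $\rho=D/L$. So $R_N(\lambda)\le\gamma_N$ implies
\begin{equation}\label{alt}
P_\lambda(\mathcal E)\le\exp\{-\Lambda+o(L)\}.
\end{equation}
In the variant with $k=1$ and $\rho=0$, each of these steps lies beyond every optimal available phase for $\lambda$. Then $P_\lambda(\mathcal E)\le2\gamma_N/N$, which is again (\ref{alt}).

Let $Q$ be the log likelihood ratio of $\theta$ to $\lambda$ for the first $n-1$ observations. Uniformly over jobs, the Kullback--Leibler number is
\begin{equation}\label{kl}
I_{tj}(\theta,\lambda)=\tfrac12x^2\{w^\top F_j(t,\theta)w+o(1)\}
=\tfrac12x^2\{w^\top Fw+o(1)+O(d_\theta(t,j))\}.
\end{equation}
By (\ref{growth}) and (\ref{orders}),
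\[
\sum_{r<n}E_\theta\,d_\theta(t_r,j_r)^2\le\kappa^{-1}\{R_{N,s}(\theta)+Cnh^2\}=o(n).
\]
By the Cauchy--Schwarz inequality, the same sum without the squares is $o(n)$. Hence
\[
\Lambda^{-1}\sum_{r<n}I_{t_rj_r}(\theta,\lambda)\to w^\top Fw=(1-\varepsilon)^2
\]
in $P_\theta$-probability. The difference $Q-\sum_{r<n}I_{t_rj_r}(\theta,\lambda)$ is a sum of martingale differences, with variance $O(nx^2)=O(\Lambda)$. So $Q/\Lambda\to(1-\varepsilon)^2$ in probability. A change of measure and (\ref{alt}) now give
\[
P_\theta(\mathcal E)\le P_\theta\{Q>(1-\varepsilon)\Lambda\}+e^{(1-\varepsilon)\Lambda}P_\lambda(\mathcal E)\to0 .
\]

Let $0<c'<c(\theta)$. The compact ellipsoid $\{z:z^\top Hz/2\le c'\}$ contains no safe lag. It is therefore covered by finitely many open half-spaces $\{z:a\cdot z<(1-2\varepsilon)\sigma_a\}$, with $a$ and $\varepsilon$ as above. Thus $P_\theta\{Z^\top HZ/2>c'\}\to1$. On this event the loss at step $n$ is at least $(c'-o(1))x^2$. This follows from Taylor's formula near the optimal job, from (\ref{growth}) away from it, and from $h=o(x)$. Losses are nonnegative, so letting $c'\uparrow c(\theta)$ completes the proof. $\Box$

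\subsection{Proof of Lemma 2}

We may assume $|w|>\delta$, since otherwise the integrand vanishes. Let $\Theta'$ be the set of points within distance $2|w|$ of $\Theta$. If $\theta$ belongs to the set in the integrand, then $y=\theta+xw$ lies in $\Theta'$ and satisfies $\delta x<\dist(y,A)\le|w|x$. For a given $y$, the values of $x$ with this property have $dx/x$-measure at most $\log(|w|/\delta)$. By translation invariance and Fubini's theorem, the integral is at most $\Leb(\Theta')\log(|w|/\delta)$. $\Box$

\subsection{Proof of Theorem 1}

We treat (b) and (c) together. Take $\rho=D/L$ for (b), and $s=1$, $\rho=0$ for (c), where $D=D_{N,s}$. In both cases the claimed bound is $c(\theta)b$ with $b=LD(2-\rho)$. Let $n(v)$ and $x(v)$ be given by (\ref{nx}).

Suppose first that, for some $\theta$ and some sequence of horizons, the hypotheses of Lemma 1 hold for almost every $v$. We show that
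\begin{equation}\label{point}
\liminf R_{N,s}(\theta)/b\ge c(\theta)
\end{equation}
along that sequence. Fix $v_1<1$ and put $f_N(v)=\ell_{n(v)}(\theta)/x(v)^2$ for $v\le v_1$. The regret $R_{N,s}(\theta)$ is the integral of $\ell_{\lceil y\rceil}(\theta)$ over $0<y\le\lfloor N^s\rfloor$. For large $N$, the substitution $y=Le^{vD}$ gives
\[
\frac{R_{N,s}(\theta)}b\ge\int_0^{v_1}f_N(v)\,\frac{2(1-v\rho)}{2-\rho}\,dv .
\]
The weight is at most $2$ and has integral $1$ over $(0,1)$. So the right side is at least
\[
c(\theta)-2c(\theta)(1-v_1)-2\int_0^{v_1}\{c(\theta)-f_N(v)\}^+dv .
\]
The last integral tends to zero by Lemma 1 and dominated convergence. Letting $v_1\uparrow1$ proves (\ref{point}).

If the second assertion of (b) failed, then $R_{N,s}(\theta)/b$ would converge to a value below $c(\theta)$ along a subsequence. Lemma 1 applies along it with $\lambda_N=\theta+xw$, and this contradicts (\ref{point}).

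Now let $A_N$ be the set displayed in (b) or (c). Suppose that $\Leb(A_N)$ is bounded away from zero along a subsequence. For $w\in\R^d$, define
\[
g_{N,w}(\theta,v)={\bf 1}_{A_N}(\theta)\,\dist(\theta+x(v)w,A_N)/x(v).
\]
We have $x(v)\le\sqrt2$ and $-d\log x(v)/dv\ge D/2$. By Lemma 2, for each $\delta>0$ the subset of $U\times(0,1)$ on which $g_{N,w}>\delta$ has measure $O(1/D)$. Pass to a further subsequence along which $g_{N,w}\to0$ almost everywhere for all rational $w$. Since $g_{N,w}$ is Lipschitz in $w$ with constant one, the convergence holds for all $w$ outside a single null set.

Because $U$ has finite measure, the parameters that belong to infinitely many of these $A_N$ form a set of positive measure. By Fubini's theorem, we can choose such a $\theta$ for which the convergence holds for almost every $v$. Along the horizons with $\theta\in A_N$, the hypotheses of Lemma 1 hold for almost every $v$, with $\lambda_N$ chosen in $A_N$. Then (\ref{point}) contradicts the definition of $A_N$. This proves (b) and (c).

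For (a), apply (b) with $s=1$ and $\gamma_N=1+L^3$. Since $b_N\le L^2$, the sets in (a) and (b) differ only where $c(\theta)>L$, and the measure of that set tends to zero. $\Box$

\subsection{Proof of Proposition 1}

It suffices to consider a subsequence with feasible solutions $(z_{tj})$ of cost $O(\log I)$. Fix $0<\varepsilon<1/2$ and put $\sigma=\Sigma^{1/2}$. For $h^{1-\varepsilon}\le x\le h^\varepsilon$, define
\[
\lambda=\theta-(1+\varepsilon)xF^+G^\top/\sigma,\qquad
T(x)=\sum_{t\le t^*-\sigma x}\sum_jz_{tj}.
\]
All estimates below are uniform in this range of $x$. Since $h=o(x)$, we have $t_N^*(\lambda)\le t^*-\sigma x<t_N^*(\theta)$ for large $N$.

For the jobs counted in $T(x)$, (\ref{growth}) bounds $d_\theta(t,j)^2$ by a constant times the loss. Hence $\sum z_{tj}d_\theta(t,j)^2=O(\log I)$ over these jobs. In (\ref{kl}) we now have $w^\top Fw=(1+\varepsilon)^2$, and the term $O(d_\theta)$ is at most $\varepsilon+O(d_\theta^2)$. So (\ref{lp}) gives
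\[
1\le\tfrac12x^2\{(1+\varepsilon)^2+\varepsilon+o(1)\}T(x)+O(x^2\log I).
\]
The last term tends to zero, and therefore $T(x)\ge2(1+\varepsilon)^{-4}x^{-2}$ for large $N$.

Each job counted in $T(x)$ has loss at least $(c(\theta)-o(1))x^2$. The cost is thus at least
\[
(c(\theta)-o(1))\int_{h^{1-\varepsilon}}^{h^\varepsilon}2xT(x)\,dx
\ge\frac{(4c(\theta)-o(1))(1-2\varepsilon)}{(1+\varepsilon)^4}\log(1/h).
\]
Since $\log(1/h)=\log I+O(1)$, the result follows on letting $\varepsilon\downarrow0$. $\Box$

\subsection{Proof of Lemma 3}

Consider the continuously differentiable map $M(\theta)=(t^*(\theta),m(t^*(\theta),\theta))$ near $\theta_0$. Its derivative is
\[
w\mapsto\big(Gw,\ (\partial_tm)Gw+(\partial_\theta m)w\big).
\]
Since $V$ is positive definite, $\ker\partial_\theta m=\ker F$. By B5, this is also the kernel of the derivative, so $M$ has constant rank near $\theta_0$. By the rank theorem, locally $M=\iota\circ\pi$, where $\pi$ is a $C^1$ submersion and $\iota$ is a $C^1$ immersion. Expand $\iota$ to first order and use the injectivity of its derivative. This shows that, as $\theta,\lambda\to\theta_0$, the distance from $M(\lambda)-M(\theta)$ to the range of $M'(\theta_0)$ is $o(|M(\lambda)-M(\theta)|)$.

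Put $A=\partial_tm(t^*(\theta_0),\theta_0)$ and $W=W(\theta_0)$. By (\ref{W}), the linear map $(g,y)\mapsto W(y-Ag)-g$ vanishes on that range. With $(g,y)=M(\lambda)-M(\theta)$, we obtain
\[
W(y-Ag)-g=o(|g|+|y|).
\]
On the other hand, $g=t^*(\lambda)-t^*(\theta)$ and
\begin{align*}
y&=\{m(t^*(\lambda),\lambda)-m(t,\lambda)\}+e+\{m(t,\theta)-m(t^*(\theta),\theta)\}\\
&=Ag+e+o(|g|+|t-t^*(\theta)|).
\end{align*}
Hence $g=We+o(|g|+|e|+|t-t^*(\theta)|)$. This implies $|g|=O(|e|+|t-t^*(\theta)|)$, so $|g|$ can be removed from the error term. $\Box$

\subsection{Proof of Lemma 4}

Since $U$ has finite measure, it is enough to show that each $\theta_0\in U$ is the center of a ball $S_0$ with $\Leb(S_0\cap B_N(\delta_N))=O(\delta_N)$. We may assume $h>0$.

Let $S_0$ be small, $N$ large and $\theta\in S_0\cap B_N(\delta_N)$. By (\ref{growth}), the two nearly best jobs have project $j^*(\theta_0)$ and distinct phases $t,t'$ within $O(h)$ of $t^*(\theta)$. The function $f=\mu_{j^*}(t,\cdot)-\mu_{j^*}(t',\cdot)$ satisfies $|f(\theta)|\le\delta_Nh^2$.

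Differentiating $\nabla_t\mu_{j^*}(t^*(\theta),\theta)=0$ gives $\partial_\theta\nabla_t\mu_{j^*}=HG$ at the optimum, and this matrix has rank $k$. On $S_0$, the gradient of $f$ therefore differs from $(t-t')^\top H(\theta_0)G(\theta_0)$ by at most a small multiple of $|t-t'|$. As $|t-t'|\ge h$, there is a direction, depending on $t-t'$, in which the derivative of $f$ is at least $\kappa'h$ throughout $S_0$. The constant $\kappa'>0$ does not depend on $t$, $t'$ or $N$.

Cover $S_0$ by $O(h^{-d})$ balls of radius $h$. In each of them $t^*$ varies by $O(h)$, so by B2 only $O(1)$ pairs $(t,t')$ can occur. For each pair, the set $S_0\cap\{|f|\le\delta_Nh^2\}$ meets every line in the chosen direction in length $O(\delta_Nh)$. Its measure within the small ball is thus $O(\delta_Nh^d)$. Summing over pairs and balls gives $O(\delta_N)$. $\Box$

\begin{thebibliography}{99}
\bibitem{br} Broder, J. and Rusmevichientong, P. (2012). Dynamic pricing under a general parametric choice model. {\it Oper. Res.} {\bf 60} 965--980.
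\bibitem{cfh06} Chan, H. P., Fuh, C.-D. and Hu, I. (2006). Multi-armed bandit problem with precedence relations. {\it IMS Lecture Notes Monogr. Ser.} {\bf 52} 223--235.
\bibitem{cfh07} Chan, H. P., Fuh, C.-D. and Hu, I. (2007). Optimal strategies for a class of sequential control problems with precedence relations. {\it Ann. Statist.} {\bf 35} 1722--1748. Equation numbers refer to the arXiv version of September 2006.
\bibitem{chen} Chen, N. (2021). Multi-armed bandit requiring monotone arm sequences. {\it Advances in Neural Information Processing Systems} {\bf 34}.
\bibitem{ez} Eichhorn, B. H. and Zacks, S. (1973). Sequential search of an optimal dosage, I. {\it J. Amer. Statist. Assoc.} {\bf 68} 594--598.
\bibitem{fh} Fuh, C.-D. and Hu, I. (2000). Asymptotically efficient strategies for a stochastic scheduling problem with order constraints. {\it Ann. Statist.} {\bf 28} 1670--1695.
\bibitem{hw} Hu, I. and Wei, C. Z. (1989). Irreversible adaptive allocation rules. {\it Ann. Statist.} {\bf 17} 801--823.
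\bibitem{jlr} Jia, S., Li, A. A. and Ravi, R. (2023). Markdown pricing under an unknown parametric demand model. arXiv:2312.15286.
\bibitem{lai} Lai, T. L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. {\it Ann. Statist.} {\bf 15} 1091--1114.
\bibitem{lr79} Lai, T. L. and Robbins, H. (1979). Adaptive design and stochastic approximation. {\it Ann. Statist.} {\bf 7} 1196--1221.
\bibitem{lr85} Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. {\it Adv. in Appl. Math.} {\bf 6} 4--22.
\bibitem{lecam} Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. {\it Univ. California Publ. Statist.} {\bf 1} 277--329.
\bibitem{ris} Rissanen, J. (1986). Stochastic complexity and modeling. {\it Ann. Statist.} {\bf 14} 1080--1100.
\bibitem{stein} Stein, E. M. (1970). {\it Singular Integrals and Differentiability Properties of Functions}. Princeton Univ. Press.
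\end{thebibliography}

\end{document}
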